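\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Multiplying Many Sparse Polynomials with Word-Size Integer Coefficients in Nearly Linear Randomized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of expanding a product of $m$ sparse integer polynomials in time proportional to the size of the input plus the size of the output. Nakos gave a nearly linear algorithm for $m=2$. For general $m$, known techniques spend $\Omega(mk)$ time on a product with $k$ terms. We remove the factor $m$. Suppose that the factors have $s$ terms in total, and that $N$ bounds $s$, the total degree and the magnitudes of the input coefficients. We give a Monte Carlo algorithm with running time $(s+kb)\cdot\poly(\log N)$, where $b$ is the bit length of the largest output coefficient. Arbitrary cancellations are allowed. The main new ingredient is that every sparse product of cyclotomic polynomials has a short expression as a quotient of products of binomials.
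\end{abstract}

\section{Introduction}

A sparse polynomial is stored as the list of its non-zero terms. The length of a product of such polynomials varies enormously with the way in which terms collide and cancel. One therefore looks for \emph{output-sensitive} algorithms, whose cost is nearly linear in the size of the input plus the size of the output.

For two factors this goal has been reached. Write $s$ and $k$ for the numbers of input and output terms, and $N$ for a degree bound. Cole and Hariharan \cite{CH02} treated non-negative coefficients, and Arnold and Roche \cite{AR15} obtained time nearly linear in the size of the sumset of the two supports. Nakos \cite{Nak20} handled arbitrary cancellations, with a Monte Carlo algorithm for word-size integer coefficients that runs in time $(s+k)\cdot\poly(\log N)$. Later work reduced the logarithmic factors. With $t=s+k$, time $O(t\log t)$ is known for non-negative coefficients \cite{BFN21,JX24}, and for polynomially bounded signed coefficients when $N\le t^{1.99}$ \cite{JX24}. Quasi-linear bit complexity was claimed in \cite{GGP20}. Huang, Cao, Qiu and Gao \cite{HCQG26} found a gap in that proof and established the bound by means of the interpolation algorithm of \cite{GGPR22}.

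Much less is known for a product $f_1\cdots f_m$ of many factors. Multiplying two at a time is not output-sensitive, because a partial product can be exponentially longer than both the input and the output. For instance, $(1-x)\prod_{i<n}(1+x^{2^i})$ has two terms, but has $2^n$ terms without its first factor. One can avoid this growth by working modulo $x^p-1$, as in \cite{Nak20}, or by interpolating the product from its values, as in \cite{GGPR22,HCQG26}. Both approaches turn \emph{every} factor into a vector of length at least $k$, so they cost $\Omega(mk)$. We know of no better bound in earlier work.

Bringmann and Nakos \cite{BN21} removed the analogous factor for many-fold \emph{Boolean} convolution. For integer convolution they pointed out that the output entries can be long, and left open the problem in which the size is counted in bits.

In this paper we extend the theorem of Nakos from two factors to any number of factors. If $N$ also bounds $s$ and the input coefficients, our Monte Carlo algorithm runs in time $(s+kb)\cdot\poly(\log N)$, where $b$ is the bit length of the largest output coefficient. Since $b=O(m\log N)$, this is never worse than $s+mk$ by more than logarithmic factors. It can be polynomially better. The Vandermonde product $\prod_{1\le i<j\le n}(x^{a_j}-x^{a_i})$ has $m=\binom n2$ factors and coefficients bounded by $n!$, so $b=O(\sqrt m\log m)$.

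The gain can even be almost quadratic. Fix distinct primes $p_1,\dots,p_r$, and put $n=(p_1\cdots p_r)^j$ and $t=(j+1)^r$. Take as factors $1+x+\dots+x^{t-1}$ and the $t$ cyclotomic polynomials $\Phi_d$ with $d\mid n$. Each $\Phi_d$ has $O_r(1)$ terms, with coefficients of size $O_r(1)$. The product is $(x^n-1)(1+x+\dots+x^{t-1})$, so $m,s,k=\Theta_r(t)$, $b=1$ and $\log N=O_r(t^{1/r})$. Here $mk=\Theta(t^2)$, while our bound is $\Ot_r(t^{1+5/r})$.

The improvement concerns the number of factors. For $m=2$ we recover the $(s+k)\cdot\poly(\log N)$ guarantee, and the algorithms above have fewer logarithmic factors. As for the question of \cite{BN21}, we answer it for products without wraparound and with word-size inputs, when each output coefficient is charged the length of the longest one. This is the usual measure of size for sparse polynomials \cite{HCQG26}.

\section{Preliminaries}

We write $f[a]$ for the coefficient of $x^a$ in $f$, and put $\supp(f)=\{a:f[a]\ne0\}$ and $\|f\|_0=|\supp(f)|$. Other norms of $f$ refer to its coefficient vector. Let $[n]=\{0,\dots,n-1\}$. Time is counted in bit operations on a random access machine, and $\Ot(T)$ stands for $T\cdot\poly(\log T)$. Throughout,
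\[ L=\lceil\log_2N\rceil,\qquad D=2N^2. \]
In the proofs we assume that $N$ exceeds a suitable absolute constant, which is no loss because $N$ is only an upper bound.

\begin{definition}
A polynomial $f\in\Z[x]$ is a \emph{Kronecker polynomial} if $f(0)=1$ and all its complex roots are roots of unity. For a finitely supported integer vector $w=(w_d)_{d\ge1}$, define the rational function
\[ P_w(x)=\prod_d(1-x^d)^{w_d}. \]
\end{definition}

With the convention $\Phi_1=1-x$, a Kronecker polynomial $f$ is a product of cyclotomic polynomials $\Phi_n=\prod_{d\mid n}(1-x^d)^{\mu(n/d)}$, where $\mu$ is the M\"obius function. Hence $f=P_w$ for some $w$, and comparing lowest-order terms shows that $w$ is unique. We call $w$ the \emph{binomial form} of $f$; see \cite{CD10} for its use as a data structure. If $\deg f\le N$, then $w_d=0$ for $d>D$, because $\deg\Phi_n\ge\sqrt{n/2}$.

The \emph{Mahler measure} of $f=c\prod_j(x-\alpha_j)$ is $M(f)=|c|\prod_j\max\{1,|\alpha_j|\}$. It is multiplicative, and every non-zero $f\in\Z[x]$ satisfies $1\le M(f)\le\|f\|_2$, the upper bound being Landau's inequality. We use the following known results.

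\begin{fact}[Dobrowolski \cite{Dob79}]\label{fact:dob}
There is an absolute constant $c>0$ such that the following holds. If $g$ is the minimal polynomial of a non-zero algebraic integer that is not a root of unity, then $\ln M(g)\ge c/\ln^3(3\deg g)$.
\end{fact}

\begin{fact}[Quantitative Linnik theorem, {\cite[Corollary 18.8]{IK04}}]\label{fact:linnik}
There are an absolute constant $c>0$ and an absolute integer constant $A\ge5$ such that the following holds. For every sufficiently large prime $p$ and every $Y\ge p^A$, at least $cY/(p^{3/2}\ln Y)$ primes $q\le Y$ satisfy $q\equiv1\pmod p$.
\end{fact}

\begin{fact}[Fast arithmetic \cite{GG13,BT88,KL88,CK91}]\label{fact:arith}
Let $q$ be a prime with $O(L)$ bits, and let $n<q$.
\begin{enumerate}
\item[(a)] Products, inverses, logarithms and exponentials in $\F_q[u]/(u^n)$, where defined, take time $\Ot(nL)$. So does interpolation from $n$ points.
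\item[(b)] Given $\tau$ nodes $z_i\in\F_q$ with weights $y_i\in\F_q$, the power sums $\sum_iy_iz_i^j$ for $j\in[n]$ can be computed in time $\Ot((\tau+n)L)$.
\item[(c)] (Prony's method.) A list of at most $R$ distinct non-zero nodes with non-zero weights can be recovered from its power sums for $j\in[2R]$ in expected time $\Ot(RL^2)$. On any other input of this length, the method fails or returns some list of at most $R$ nodes and weights, in the same expected time.
\item[(d)] Over any ring, a cyclic convolution of length $n$ takes $\Ot(n)$ ring operations.
\item[(e)] Multiplying a list of integers, reducing an integer modulo a list of moduli, and Chinese remaindering take time $\Ot(\ell)$, where $\ell$ is the total bit length.
\end{enumerate}
\end{fact}

We test $O(L)$-bit numbers for primality with $3L$ rounds of the Miller--Rabin test, stopping at the first witness. This costs $\Ot(L^3)$ on a prime and $\Ot(L^2)$ in expectation on a composite, and it errs with probability at most $N^{-6}$. The lemmas below treat this test as exact. We account for its errors in the final proof.

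\section{Result}

Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Let $f_1,\dots,f_m\in\Z[x]$ be non-zero polynomials, given as lists of terms, and let $s=\sum_i\|f_i\|_0$. Let $N\ge16$ be an upper bound on $s$, on $\sum_i\deg f_i$ and on every $\|f_i\|_\infty$. Put $h=f_1\cdots f_m$ and $k=\|h\|_0$, and let $b$ be the least integer with $\|h\|_\infty<2^b$.

There is a randomized algorithm, which is told neither $k$ nor $b$, that with probability at least $99/100$ outputs the terms of $h$ in time $(s+kb)\cdot\poly(\log N)$. More precisely, with $L=\lceil\log_2N\rceil$, the number of bit operations is
\begin{equation}\label{eq:time}
\Ot\Big(sL^3+(k+L)(b+L)L^2+kL^2\min\{m,\,bL^3\}\Big),
\end{equation}
which is $\Ot(sL^3+kbL^5)$ for every $m$.
\end{theorem}

The proof rests on a statement about a single sparse polynomial.

\begin{theorem}\label{thm:kron}
Let $f\in\Z[x]$ have $\tau$ terms and degree at most $N$, where $N\ge16$ and $f(0)>0$.
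\begin{enumerate}
\item[(i)] If $f$ is a Kronecker polynomial, then its binomial form satisfies
\[ \sum_dw_d^2=O\big(\tau\cdot\ln\|f\|_1\cdot(\log\log N)^4\big). \]
\item[(ii)] Suppose that $\tau\le N$ and $\|f\|_\infty\le N$. With probability at least $99/100$, in time $\Ot(\tau\log^3N)$, one can decide whether $f$ is a Kronecker polynomial and, if it is, compute its binomial form.
\end{enumerate}
\end{theorem}

The example $f=(1-x)^n$ shows that (i) is tight up to the power of $\log\log N$. The closest work to (ii) that we know treats the more general problem of cyclotomic \emph{factors}, in time polynomial in $\log N$ when $\tau$ is fixed \cite{FS04,Ler09}.

\section{Overview of the Algorithm}

We can afford to spend time $k$ on about $b\cdot\poly(\log N)$ of the factors. A classical argument with the Mahler measure \cite{Dob79} shows that, up to signs and powers of $x$, all but that many factors are Kronecker polynomials. The difficulty lies with the Kronecker factors. They can be very numerous, and the input does not say which ones they are.

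Kronecker polynomials are multiplied by adding their binomial forms. This is useful only if a polynomial with few terms has a short binomial form, which is the content of Theorem~\ref{thm:kron}(i). To prove it we look at $\log f$ on the unit disk. Its real part is at most $\ln\|f\|_1$. Its imaginary part is $O(\tau)$ by Descartes' rule of signs, a device familiar from the study of zeros of lacunary polynomials in sectors (see \cite{Hay72}). Thus $\log f$ takes values in a half-strip. We show that the sum of the squares of its Taylor coefficients is then at most a constant times the \emph{product} of the two bounds.

To find the binomial form, we substitute $x=\exp(u)$. The Taylor coefficients of $\log P_w(\exp u)$ are Bernoulli numbers times the power sums $\sum_dw_dd^j$. This is the known formula for the cumulants of cyclotomic generating functions \cite{BS23}, and related identities serve as tests for Kronecker polynomials in \cite{HM18}. Since $w$ is sparse, Prony's method recovers it from a few of these power sums.

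It remains to expand $h=P_w\cdot G$, where $w$ is the sum of the binomial forms and $G$ is the product of the few other factors. Reading the cumulant formula in the other direction gives the moments $\sum_ah[a]a^j$ modulo a prime, and from them the support of $h$. Exponentiating a sum of logarithms of binomials is the idea behind the Subset Sum algorithm of \cite{JW19}, and moments are used for sparse convolution in \cite{BFN22,JX24}.

The coefficients may be too long for one prime. We obtain them by folding $h$ modulo $x^p-1$ for a few random primes $p$, with the isolation, doubling and fingerprinting scheme used in \cite{Nak20}. To fold $P_w$ we evaluate it at all $p$-th roots of unity. After Rader's reindexing \cite{Rad68}, this is a single convolution carried out in the exponent.

\section{Algorithm and Proof}

We divide each $f_i$ by a signed power of $x$ so that $f_i(0)>0$, and restore these monomials at the end. This changes neither $k$ nor $b$. Note that
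\[ m\le N,\qquad \|f_i\|_1\le N^2,\qquad k\le N+1,\qquad b\le2NL+1. \]
Let $I$ be the set of indices $i$ for which $f_i$ is not a Kronecker polynomial. We first check that $I$ is small.

\begin{lemma}\label{lem:few}
$|I|=O((b+\log k)L^3)$.
\end{lemma}

\begin{proof}
Let $i\in I$. If the leading or the constant coefficient of $f_i$ has absolute value at least $2$, then $M(f_i)\ge2$. Otherwise $f_i(0)=1$, and some root of $f_i$ is a non-zero algebraic integer that is not a root of unity, so Fact~\ref{fact:dob} applies to its minimal polynomial. In both cases $\ln M(f_i)=\Omega(L^{-3})$. On the other hand,
\[ \prod_{i\in I}M(f_i)\le M(h)\le\|h\|_2\le\sqrt k\,2^b. \qedhere \]
\end{proof}

The next two lemmas prove Theorem~\ref{thm:kron}(i).

\begin{lemma}\label{lem:strip}
Let $f$ be a Kronecker polynomial with $\tau$ terms. Let $F(z)=-\sum_{n\ge1}c_nz^n$ be the branch of $\log f$ on the open unit disk with $F(0)=0$. Then
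\[ \sum_{n\ge1}c_n^2\le6\pi\tau\ln\|f\|_1. \]
\end{lemma}

\begin{proof}
The branch exists because $f$ has no zero in the open disk, and the $c_n$ are real. Put $\Lambda=\ln\|f\|_1$ and $W=\pi\tau$. On the disk we have $\re F=\ln|f|\le\Lambda$.

We claim that $|\im F|\le W$. Fix an angle $\theta$, and let $v(\rho)=\im F(\rho e^{i\theta})$ for $0\le\rho<1$. The function
\[ \rho\mapsto\re f(\rho e^{i\theta})=|f(\rho e^{i\theta})|\cos v(\rho) \]
is a real polynomial with at most $\tau$ terms and with constant term $1$. By Descartes' rule of signs it has at most $\tau-1$ positive roots. Now $v$ is continuous and $v(0)=0$. If $|v|$ reached $\pi\tau$, it would take each of the values $\pi/2+j\pi$ with $j\in[\tau]$. This would give $\tau$ distinct positive roots, so the claim holds.

Consider the harmonic function
\[ \psi=1-\re\exp\Big(\frac{F-\Lambda}{W}\Big)
=1-\exp\Big(\frac{\re F-\Lambda}{W}\Big)\cos\Big(\frac{\im F}{W}\Big). \]
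In the last expression the exponential is at most $1$ and the cosine is positive. Since $1-\cos y\ge y^2/3$ for $|y|\le1$, we obtain
\[ \psi\ge1-\cos\Big(\frac{\im F}{W}\Big)\ge\frac{(\im F)^2}{3W^2}. \]
Also $\psi(0)=1-\exp(-\Lambda/W)\le\Lambda/W$. Parseval's identity and the mean value property give, for every $\rho<1$,
\[ \frac12\sum_{n\ge1}c_n^2\rho^{2n}
=\frac1{2\pi}\int_0^{2\pi}\big(\im F(\rho e^{i\theta})\big)^2\,d\theta
\le3W^2\psi(0)\le3W\Lambda. \]
Letting $\rho\to1$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:short}
Let $f=P_w$ be a Kronecker polynomial with $\tau$ terms and degree at most $N$. Then $\sum_dw_d^2=O(\tau\ln\|f\|_1\,(\ln\ln D)^4)$.
\end{lemma}

\begin{proof}
Expanding each $\log(1-z^d)$ shows that the numbers $c_n$ of Lemma~\ref{lem:strip} satisfy $nc_n=\sum_{d\mid n}dw_d$. By M\"obius inversion,
\[ w_d=\sum_{j\mid d}\frac{\mu(j)}{j}\,c_{d/j}. \]
Put $\eta=1/\ln\ln D\in(0,1)$. Write $1/j=j^{(\eta-1)/2}\cdot j^{-(1+\eta)/2}$ and apply the Cauchy--Schwarz inequality. With $p$ running over primes, this gives
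\begin{equation}\label{eq:cs}
w_d^2\le\prod_{p\mid d}(1+p^{\eta-1})\cdot\sum_{j\mid d}j^{-1-\eta}c_{d/j}^2.
\end{equation}

We bound the product for $d\le D$, using $(\ln D)^\eta=e<3$. A prime $p\le\ln D$ has $p^{\eta-1}\le3/p$. By Mertens' theorem, such primes contribute at most $3\ln\ln\ln D+O(1)$ to $\sum_{p\mid d}p^{\eta-1}$. A prime $p>\ln D$ has $p^{\eta-1}\le3/\ln D$, and $d$ has at most $\log_2D$ prime divisors, so these primes contribute $O(1)$. The product in \eqref{eq:cs} is therefore $O((\ln\ln D)^3)$.

Summing \eqref{eq:cs} over $d\le D$ yields
\[ \sum_dw_d^2\le O((\ln\ln D)^3)\cdot\sum_{j\ge1}j^{-1-\eta}\cdot\sum_{n\ge1}c_n^2. \]
The sum over $j$ is at most $1+1/\eta$, and Lemma~\ref{lem:strip} bounds the sum over $n$.
\end{proof}

Define $R(\tau)=\lceil C\tau L(\log_2L)^4\rceil$, where $C$ is a large absolute constant. Since the $w_d$ are integers, every Kronecker factor with $\tau$ terms satisfies
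\begin{equation}\label{eq:R}
\|w\|_0\le\|w\|_1\le\sum_dw_d^2\le R(\tau).
\end{equation}
Moreover, $\sum_iR(\|f_i\|_0)$ is $\Ot(sL)$ and is at most $N^2$.

We now turn to computation. A \emph{random large prime} is a uniformly random prime in $[N^{10},2N^{10}]$. One can be sampled in expected time $\Ot(L^3)$. Call a prime in this interval \emph{good} if it divides no non-zero coefficient of $h$, and no numerator of a Bernoulli number $B_{2j}$ with $1\le j\le2N^2$.

\begin{lemma}\label{lem:primes}
Let $q$ be a random large prime.
\begin{enumerate}
\item[(a)] The prime $q$ is good with probability at least $1-N^{-4}$.
\item[(b)] Let $\Delta\in\Z[x]$ be non-zero, with $\deg\Delta\le N^5$ and $\|\Delta\|_\infty\le2^{N^5}$. For a uniformly random $\alpha\in\F_q$, we have $\Delta(\alpha)=0$ with probability at most $N^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The interval contains at least $N^9$ primes. Hence $q$ divides a fixed non-zero integer of absolute value at most $2^{N^5}$ with probability at most $N^{-4}$.

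For (a), Euler's formula for $\zeta(2j)$ gives $0<|B_{2j}|\le(2j)!$. By the von Staudt--Clausen theorem, the denominator of $B_{2j}$ divides $(2j+1)!$. So the numerator is non-zero and has $O(j\log(2j))$ bits. The product of all the integers that $q$ must avoid thus has $O(N^4L+kb)\le N^5$ bits.

For (b), a fixed non-zero coefficient of $\Delta$ vanishes modulo $q$ with probability at most $N^{-4}$. If it does not vanish, then $\alpha$ is a root with probability at most $N^5/q\le N^{-5}$.
\end{proof}

To \emph{fingerprint} a claimed identity $\Delta=0$ means to check it at a fresh random pair $(q,\alpha)$ as in (b). Next we record the cumulant formula in the form that we need. Define rational numbers $\lambda_j$ by
\[ \log\frac{\exp(u)-1}{u}=\sum_{j\ge1}\lambda_ju^j,
\qquad\text{so that}\qquad\lambda_{2j}=\frac{B_{2j}}{2j\,(2j)!}. \]

\begin{lemma}\label{lem:cumulant}
Let $w$ be supported on $\{1,\dots,D\}$, and suppose that $P_w$ is a polynomial. Put $\sigma_j=\sum_dw_dd^j$ and $\kappa=\prod_d(-d)^{w_d}$. Then $\sigma_0\ge0$ and
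\begin{equation}\label{eq:cumulant}
P_w(\exp u)=\kappa\,u^{\sigma_0}\exp\Big(\sum_{j\ge1}\lambda_j\sigma_ju^j\Big).
\end{equation}
For every prime $q>\max\{n,D\}$, this identity holds in $\F_q[u]/(u^n)$, and $\kappa\ne0$ in $\F_q$.
\end{lemma}

\begin{proof}
We have $1-\exp(du)=-du\cdot\exp(\sum_j\lambda_jd^ju^j)$. Raising this to the power $w_d$ and multiplying over $d$ gives \eqref{eq:cumulant}. The left side is a power series, so $\sigma_0\ge0$. The number $\kappa$ is a quotient of products of integers of absolute value at most $D$. All other denominators that occur below order $n$ have only prime factors at most $n$. We may therefore reduce modulo $q$.
\end{proof}

\begin{algorithm}[ht]
\caption{$\textsc{Recognize}(f,q)$}
\begin{algorithmic}[1]
\State $R\gets R(\|f\|_0)$.
\State Compute $f(\exp u)$ in $\F_q[u]/(u^{5R+1})$. Reject if it is divisible by $u^{R+1}$.\label{line:series}
\State Divide by the lowest non-zero term, and compute the logarithm $\sum_j\ell_ju^j$ modulo $u^{4R+1}$.
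\State Run Prony's method with bound $R$ on $\ell_2/\lambda_2,\ \ell_4/\lambda_4,\ \dots,\ \ell_{4R}/\lambda_{4R}$. Reject if it fails.
\State Reject unless every node, read as an integer in $[q]$, equals $d^2$ for some $1\le d\le D$.
\State $w\gets0$. For each node $d^2$ with weight $y$, let $w_d\in(-q/2,q/2)$ represent $y/d^2$.
\State Reject if $\|w\|_1>R$. Otherwise split $w=w^+-w^-$ into its positive and negative parts.
\State Fingerprint $f\cdot P_{w^-}-P_{w^+}=0$. Return $w$ if the test passes, and reject otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:recognize}
Let $q$ be good, and let $f$ be one of the factors, with $\tau$ terms. Then $\textsc{Recognize}(f,q)$ takes expected time $\Ot(\tau L^3)$. If $f$ is a Kronecker polynomial, it returns the binomial form of $f$. Otherwise it rejects with probability at least $1-N^{-3}$.
\end{lemma}

\begin{proof}
Since $q$ is good and $R\le N^2$, the numbers $\lambda_2,\lambda_4,\dots,\lambda_{4R}$ are non-zero in $\F_q$.

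Suppose that $f=P_w$. By \eqref{eq:R} we have $\sigma_0\le R$. By Lemma~\ref{lem:cumulant}, the lowest term in line~\ref{line:series} is $\kappa u^{\sigma_0}$, and $\ell_j=\lambda_j\sigma_j$ for $1\le j\le4R$. Prony's method thus receives
\[ \sigma_{2j+2}=\sum_d(w_dd^2)\,(d^2)^j,\qquad j\in[2R]. \]
At most $R$ of the $w_d$ are non-zero. Their nodes $d^2\le4N^4<q$ are distinct and non-zero in $\F_q$, and their weights are non-zero because $|w_d|\le R<q/2$. Hence $w$ is recovered, and all checks pass.

Suppose that $f$ is not a Kronecker polynomial and that the last line is reached. Then $f\ne P_w$, so $\Delta=fP_{w^-}-P_{w^+}$ is non-zero. We have $\deg\Delta\le N+RD\le N^5$ and $\|\Delta\|_1\le(N^2+1)2^R\le2^{N^5}$, so Lemma~\ref{lem:primes}(b) applies.

For the running time, note that
\begin{equation}\label{eq:moments}
f(\exp u)=\sum_{j\ge0}\Big(\sum_af[a]\,a^j\Big)\frac{u^j}{j!}.
\end{equation}
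By Fact~\ref{fact:arith}(a,b), all the series, including the one that defines the $\lambda_j$, cost $\Ot(RL)$. Prony's method costs $\Ot(RL^2)$. The fingerprint needs one random large prime and $O(R)$ modular powers with $O(L)$-bit exponents, which cost $\Ot(L^3+RL^2)$. Finally, $R=\Ot(\tau L)$.
\end{proof}

From now on, $w$ is the sum of the binomial forms of all the Kronecker factors. Thus $P_w$ is a polynomial, $w$ is supported on $\{1,\dots,D\}$, and
\begin{equation}\label{eq:split}
h=P_w\cdot G,\qquad G=\prod_{i\in I}f_i,\qquad \|w\|_1=\Ot(sL),\qquad\|w\|_1\le N^2.
\end{equation}
Neither $P_w$ nor $G$ need be sparse, and we never expand them. We first find the support of $h$.

\begin{lemma}\label{lem:support}
There is a procedure $\textsc{Support}(w,I,q)$ that, given \eqref{eq:split} and a good prime $q$, returns $\supp(h)$ with probability at least $1-N^{-3}$. Its expected time is $\Ot((s+k)L^2+k|I|L)$.
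\end{lemma}

\begin{proof}
For $K=1,2,4,\dots$ we compute, in $\F_q[u]/(u^{2K})$, the series
\[ \exp(u)\cdot P_w(\exp u)\cdot\prod_{i\in I}f_i(\exp u)
=\sum_{j}\Big(\sum_ah[a]\,(a+1)^j\Big)\frac{u^j}{j!}. \]
We obtain $P_w(\exp u)$ from \eqref{eq:cumulant}, after computing $\kappa$ and the power sums $\sigma_j$. This costs $\Ot((\|w\|_1+K)L)$. The factors with $i\in I$ are obtained from \eqref{eq:moments} and multiplied together in time $\Ot((s+K|I|)L)$.

The series gives the first $2K$ power sums of the nodes $a+1$ with weights $h[a]$, and we run Prony's method on them with bound $K$. If it returns a list whose nodes lie in $\{1,\dots,N+1\}$, that list describes a polynomial $\tilde h\in\F_q[x]$ of degree at most $N$. We test whether $\tilde h(\alpha)=\prod_{i=1}^mf_i(\alpha)$ at a random $\alpha\in\F_q$, and return $\supp(\tilde h)$ if so. In every other case we double $K$. These steps cost $\Ot((s+K)L^2)$.

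As soon as $K\ge k$ we have $\tilde h=h\bmod q$. The loop therefore ends with $K<2k$, and in particular $2K<q$ throughout. A wrong candidate passes with probability at most $N/q\le N^{-9}$, and there are $O(\log(2k))$ candidates. Since $q$ is good, $h\bmod q$ has the same support as $h$.
\end{proof}

To find the coefficients we fold $h$. The following lemma evaluates many binomials at many roots of unity at once.

\begin{lemma}\label{lem:rader}
Let $p$ and $q$ be primes with $O(L)$ bits, let $\omega\in\F_q$ have order $p$, and let $E_1,\dots,E_{p-1}$ be integers with $O(L)$ bits. Then the values
\[ V_t=\prod_{r=1}^{p-1}(1-\omega^{rt})^{E_r},\qquad1\le t<p, \]
can all be computed in time $\Ot(pL^2)$.
\end{lemma}

\begin{proof}
Find a generator $\gamma$ of $\F_p^*$ in time $\Ot(p)$, by factoring $p-1$ and testing candidates. For $j\in\Z/(p-1)$ put $y_j=1-\omega^{\gamma^j}\in\F_q^*$ and $a_j=E_{\gamma^{-j}}$. Then
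\[ V_{\gamma^i}=\prod_jy_{i-j}^{\,a_j}. \]
Give the set $\Z/(q-1)\times\F_q^*$ the operations
\[ (a,y)+(a',y')=(a+a',\,yy'),\qquad(a,y)\cdot(a',y')=(aa',\,y^{a'}(y')^{a}). \]
This is a commutative ring, namely the square-zero extension of $\Z/(q-1)$ by its module $\F_q^*$. A ring operation costs $\Ot(L^2)$. Since $(a,1)\cdot(0,y)=(0,y^a)$, the cyclic convolution of the sequences $(a_j,1)_j$ and $(0,y_j)_j$ has $i$-th entry $(0,V_{\gamma^i})$. Now apply Fact~\ref{fact:arith}(d).
\end{proof}

\begin{lemma}\label{lem:fold}
Let $p$ be a prime with $L\le p\le N^2$, and let $1\le\beta\le N^2$. There is a procedure $\textsc{Fold}(w,I,p,\beta)$ that, given \eqref{eq:split}, returns an integer $Q>2^{\beta+1}$ with $O(\beta+L)$ bits, together with $h\bmod(x^p-1,\,Q)$. Its expected time is
\[ \Ot\big(sL^2+p|I|L+(p+L^2)(\beta+L)L\big). \]
\end{lemma}

\begin{proof}
\emph{Choosing $Q$.} Let $J=\lceil(\beta+1)/L\rceil$ and $Y=N^{2A}$, with $A$ as in Fact~\ref{fact:linnik}. We find distinct primes $q_1,\dots,q_J\in(D,Y]$ that are congruent to $1$ modulo $p$, by testing random members of this residue class up to $Y$. Fact~\ref{fact:linnik} provides $\Omega(Y/(p^{3/2}L))=\Omega(N^7/L)$ primes in the class, and at most $D+J=O(N^2)$ of them are too small or already used. Each trial thus succeeds with probability $\Omega(1/(\sqrt p\,L))$. The expected cost is $\Ot(J\sqrt p\,L^3)$. This is within the claimed bound, because $JL=O(\beta+L)$ and $\sqrt p\,L\le p+L^2$. Put $Q=q_1\cdots q_J$. Since $D\ge2^L$, we have $Q>2^{\beta+1}$.

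\emph{The values of $P_w$.} Let $q$ be one of the $q_j$, and let $\xi\in\F_q$ satisfy $\xi^p=1$. Let $Z$ be the set of $d\le D$ with $\xi^d=1$. It consists of all $d\le D$ if $\xi=1$, and of the multiples of $p$ otherwise. For $d\in Z$, the binomial $1-x^d$ has a simple zero at $\xi$, because its derivative there is $-d/\xi$ and $q>D$. The product formula for $P_w$ remains valid in $\F_q(x)$. So the polynomial $P_w$ vanishes at $\xi$ to order exactly $\nu=\sum_{d\in Z}w_d$, and $\nu\ge0$. If $\nu>0$, then $P_w(\xi)=0$. If $\nu=0$, then the powers of $x-\xi$ and of $-1/\xi$ cancel, and
\begin{equation}\label{eq:value}
P_w(\xi)=\prod_{d\in Z}d^{w_d}\cdot\prod_{d\notin Z}(1-\xi^d)^{w_d}.
\end{equation}

\emph{Folding $P_w$.} There are only two possible sets $Z$, and they do not depend on $q$. For each of them, the first product in \eqref{eq:value} is a quotient of two integers with $O(1+\|w\|_1L)$ bits, both coprime to $Q$. We compute these integers once and reduce them modulo all the $q_j$. By Fact~\ref{fact:arith}(e), this costs $\Ot(sL^2+\beta)$. We also compute $E_r=\sum_{d\equiv r\ (\mathrm{mod}\ p)}w_d$ for $1\le r<p$, once.

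For each $q=q_j$ we find an element $\omega$ of order $p$, by raising random elements of $\F_q^*$ to the power $(q-1)/p$. The second product in \eqref{eq:value} is empty for $\xi=1$. For $\xi=\omega^t\ne1$ it is the value $V_t$ of Lemma~\ref{lem:rader}. So in time $\Ot(pL^2)$ we know $P_w$ at all $p$ roots of $x^p-1$ in $\F_q$, and interpolation gives $P_w\bmod(x^p-1,\,q)$. Chinese remaindering then gives $P_w\bmod(x^p-1,\,Q)$. The cost over all $j$ is $\Ot(JpL^2)=\Ot(p(\beta+L)L)$.

\emph{Folding $G$.} We reduce each $f_i$ with $i\in I$ modulo $x^p-1$, and multiply the results in $\Z[x]/(x^p-1)$ along a balanced binary tree. The polynomial at a node with $n$ leaves has $\ell_1$-norm at most $N^{2n}$. By Kronecker substitution, it is computed from its children in time $\Ot(pnL)$. The whole tree costs $\Ot(sL+p|I|L)$.

One more multiplication, followed by reduction modulo $Q$, gives $h\bmod(x^p-1,\,Q)$ in time $\Ot(p(|I|L+\beta+L))$.
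\end{proof}

Say that a prime $p$ \emph{isolates} an element $a$ of a set $S$ if no other element of $S$ is congruent to $a$ modulo $p$. Algorithm~\ref{alg:multiply} puts the pieces together.

\begin{algorithm}[ht]
\caption{$\textsc{Multiply}(f_1,\dots,f_m)$}\label{alg:multiply}
\begin{algorithmic}[1]
\State Pick a random large prime $q$, and run $\textsc{Recognize}(f_i,q)$ for every $i$.
\State Let $I$ be the set of rejected indices, and let $w$ be the sum of the returned vectors.
\State $S\gets\textsc{Support}(w,I,q)$, \ $k\gets|S|$, \ $X\gets6kL$.
\State Pick a list $\mathcal P$ of $\lceil\log_2k\rceil+10$ independent random primes from $[X,2X]$.
\State For each $a\in S$, choose a prime $p_a\in\mathcal P$ that isolates $a$. Fail if there is none.\label{line:isolate}
\For{$\beta=1,2,4,\dots$}
  \State For each $p\in\mathcal P$, let $(Q_p,h_p)\gets\textsc{Fold}(w,I,p,\beta)$.
  \State For each $a\in S$, with $p=p_a$, let $\tilde h[a]\in(-Q_p/2,Q_p/2]$ represent $h_p[a\bmod p]$.
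  \State Fingerprint $\sum_{a\in S}\tilde h[a]x^a-\prod_if_i=0$. Return $\tilde h$ if the test passes.\label{line:final}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume at first that primality tests are exact. We list the events that can spoil a run, and bound the probability of each given that none has occurred before it.

The prime $q$ fails to be good with probability at most $N^{-4}$. Some call to \textsc{Recognize} gives a wrong answer with probability at most $mN^{-3}\le N^{-2}$. If neither happens, then \eqref{eq:split} holds, and $S\ne\supp(h)$ has probability at most $N^{-3}$ by Lemma~\ref{lem:support}.

Next consider line~\ref{line:isolate}, and fix $a\in S$. Each difference $a-a'$ with $a'\in S\setminus\{a\}$ has at most $L/\log_2X$ prime divisors in $[X,2X]$. This interval contains at least $X/(3\log_2X)$ primes. One random prime thus fails to isolate $a$ with probability at most $3kL/X=1/2$. By a union bound, line~\ref{line:isolate} fails with probability at most $2^{-10}$.

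If $p$ isolates $a$, then $h_p[a\bmod p]\equiv h[a]\pmod{Q_p}$. When $\beta\ge b$ we have $|h[a]|<2^\beta<Q_p/2$, and hence $\tilde h=h$. So the loop ends with $\beta<2b\le N^2$. Since also $L\le p\le12kL\le N^2$, every call to \textsc{Fold} meets the assumptions of Lemma~\ref{lem:fold}. Each candidate has degree at most $N$ and coefficients with $O(N^2)$ bits. By Lemma~\ref{lem:primes}(b), some wrong candidate passes line~\ref{line:final} with probability $O(LN^{-3})$. Altogether, a run is spoiled with probability at most $2^{-10}+O(N^{-2})$, and a run that is not spoiled returns $h$.

We now bound the expected time until the run ends or is first spoiled. The calls to \textsc{Recognize}, and the summation of their results, cost $\Ot(sL^3)$. The call to \textsc{Support} costs $\Ot((s+k)L^2+k|I|L)$. Sieving $[X,2X]$ and choosing the primes $p_a$ cost $\Ot(kL)$. There are $O(\log(2k)\log(2b))$ calls to \textsc{Fold}, with $p=O(kL)$ and $\beta<2b$, and each costs
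\[ \Ot\big(sL^2+k|I|L^2+(k+L)(b+L)L^2\big). \]
Each of the $O(\log(2b))$ final fingerprints costs $\Ot(kb+(s+k)L^2+L^3)$. By Lemma~\ref{lem:few},
\[ |I|=O\big(\log(2k)\cdot\min\{m,\,bL^3\}\big), \]
so the total is bounded by \eqref{eq:time}. By Markov's inequality, the time exceeds $1000$ times its expectation with probability at most $10^{-3}$.

Finally, this expected time is at most $N^3$, and therefore so is the expected number of primality tests. The real Miller--Rabin test makes an error in one of them with probability at most $N^3\cdot N^{-6}$. The overall failure probability is at most $2^{-10}+10^{-3}+O(N^{-2})<1/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kron}]
Part (i) is Lemma~\ref{lem:short}. For part (ii), take $m=1$ and run $\textsc{Recognize}(f,q)$ with a random large prime $q$. The claim follows from Lemmas~\ref{lem:primes}(a) and~\ref{lem:recognize}, with Markov's inequality and the primality tests handled as in the previous proof.
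\end{proof}

\end{document}
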